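# Reestimation in Gaussian Segmental Hidden Markov Models: a Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Russell's 1992 memorandum on gaussian segmental hidden Markov models asserts that its reestimation formulae never decrease the optimal-target likelihood. A two-state example shows that the assertion is false as printed. The formula for the state mean is corrected here, and a short proof of monotonicity is given for models with positive variances. If the targets are computed from the current model, no further condition is required. If they are computed from the new model, it suffices that in both models the extra-state variance is at least the intra-state variance, or at least three times that variance when one-frame segments are allowed.

## Contents

1. Executive Summary
2. Introduction
3. Gaussian Segmental HMMs
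4. Parameter Reestimation
5. Relationship with the Original Claim
6. Conclusions

Appendix A. The condition on the current model

Appendix B. Segments of one frame

## 1 Executive Summary

A segmental hidden Markov model (HMM) draws one acoustic target for each segment of speech and scatters the observations around it. The main theorem of [1] is a guarantee that a step of training cannot make such a model fit its data less well.

That theorem cannot be proved as printed, because it is false. This note changes one of its three formulae and proves the guarantee for the result. For the explicit update, which is the form suggested in [1] for implementation, the proof consists of Jensen's inequality and one identity. For the implicit update, a condition on the variances of both the current and the new model is imposed, and the proof also uses the Cauchy–Schwarz inequality and an elementary bound on the logarithm.

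## 2 Introduction

Each state of the model in [1] has a mean $\mu$, an extra-state variance $\gamma$ and an intra-state variance $\tau$. The Claim in section 8.1 of [1] gives formulae for new values $\bar\mu,\bar\gamma,\bar\tau$. It asserts that the likelihood does not decrease if (i) $\bar\gamma>\bar\tau$ in every state and (ii) the observation sequence is not constant. The argument, in equations (31)–(99) of [1], has three stages, and there is a difficulty with each.

(a) **Critical point.** In passing from (44) to (45), a denominator $\bar\tau+d\bar\gamma$ is cleared from a sum in which the duration $d$ varies. This gives the wrong mean.

(b) **Concavity.** Only the unmixed second derivatives of the auxiliary function are examined.

(c) **Boundary behaviour.** The auxiliary function is finite on the boundary $\gamma=\tau$ of the region considered, and is unbounded above outside that region.

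The purpose of this note is to prove a corrected theorem by comparing the two models directly. None of the three stages is needed, and no result of [1] is assumed.

Several ingredients are familiar. The use of Jensen's inequality is due to Baum et al. [2]; see also [3]. Alternating between random effects and their variances goes back at least to Lindley and Smith [4], and the proof for the explicit update is an application of that idea. The degeneracy of such joint maximisation at zero variance is discussed by Harville [5]. In its implicit form the corrected mean is the usual generalised least squares mean, used for example in the monotone algorithms of Zhou et al. [6], and no priority is claimed for it. Gales and Young [7] give reestimation formulae for a closely related segmental model, and Kim and Smyth [8] give EM algorithms for segmental models with random effects. In [6] and [8] the random effects are integrated out, whereas [1] maximises over them. I know of no earlier source for the counterexamples or for the implicit case of Claim 1.

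Section 3 fixes the notation and reduces the problem to one state. Section 4 proves the corrected theorem. Section 5 refutes the original one, and the appendices show why the implicit case needs more than assumption (i).

## 3 Gaussian Segmental HMMs

As in [1], observations are scalar. The variances of a *model* are always understood to be positive.

### 3.1 The State Model

Let a state have parameters $\theta=(\mu,\gamma,\tau)$. Consider a segment with $d$ observations, mean $m$, and scatter $s=\sum_t(y_t-m)^2$. The joint density of this segment and a target $c$ is $(2\pi)^{-(d+1)/2}e^{-f(\theta,c)/2}$, where

$$f(\theta,c)=\log\gamma+\frac{(c-\mu)^2}{\gamma}+d\log\tau+\frac{s+d(m-c)^2}{\tau}. \tag{1}$$

Put $V=\gamma+\tau/d$. On completing the square, the minimum over $c$ is found at the *optimal target*

$$\hat c(\theta)=\mu+\gamma\,\frac{m-\mu}{V}=m-\frac{\tau}{d}\,\frac{m-\mu}{V}, \tag{2}$$

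and its value is

$$\hat f(\theta)=\log\gamma+d\log\tau+\frac{s}{\tau}+\frac{(m-\mu)^2}{V}. \tag{3}$$

### 3.2 Multi-State Models

A state sequence $x$ cuts $y=y_1,\dots,y_T$ into segments and assigns a state to each. Let $A(x)$ be the product of its initial, transition and duration probabilities. The optimal-target likelihood of a model $M$ is

$$\hat P(y|M)=\sum_x\hat P(y,x|M),\qquad \hat P(y,x|M)=A(x)\prod_{\text{segments}}(2\pi)^{-(d+1)/2}e^{-\hat f/2},$$

where each $\hat f$ uses the parameters of the assigned state. Assume $\hat P(y|M)>0$, and put $w(x)=\hat P(y,x|M)/\hat P(y|M)$. Sequences with $w(x)=0$ are omitted from now on.

Give every segment of $x$ the weight $w(x)$. Let $W_i$ be the total weight, over all $x$, of the segments assigned to state $i$, and let $\langle\cdot\rangle_i$ be the weighted average over those segments. Put $F_i(\theta)=\langle\hat f(\theta)\rangle_i$. States with $W_i=0$ play no part and are left unchanged.

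For a second model $\bar M$, Jensen's inequality gives

$$\log\frac{\hat P(y|\bar M)}{\hat P(y|M)}\ \ge\ \sum_x w(x)\log\frac{\hat P(y,x|\bar M)}{\hat P(y,x|M)}
=\sum_x w(x)\log\frac{\bar A(x)}{A(x)}+\frac12\sum_iW_i\bigl(F_i(\theta_i)-F_i(\bar\theta_i)\bigr). \tag{4}$$

Throughout, the initial, transition and duration probabilities are either held fixed or reestimated in the usual way, so that $\sum_x w(x)\log A(x)$ does not decrease. It is therefore enough to prove $F_i(\theta_i)\ge F_i(\bar\theta_i)$ for each state. The index $i$ will now be dropped.

## 4 Parameter Reestimation

### 4.1 The Reestimation Formulae

Write $n=\langle d\rangle$. Formulae (27)–(29) of [1] are

$$\bar\mu=\langle dm\rangle/n, \tag{5}$$

$$\bar\gamma=\langle(c-\bar\mu)^2\rangle,\qquad \bar\tau=\langle s+d(m-c)^2\rangle/n. \tag{6}$$

The update is called *implicit* if the targets are $c=\hat c(\bar\theta)$, as in section 8.1 of [1]. It is called *explicit* if they are $c=\hat c(\theta)$, following section 8.2 of [1]. The correction is to replace (5) by the average of the targets:

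$$\bar\mu=\langle c\rangle. \tag{7}$$

### 4.2 Monotonicity of the Corrected Formulae

**Claim 1**

Let $M$ and $\bar M$ be models related by (6) and (7) in every state. Then $\hat P(y|\bar M)\ge\hat P(y|M)$ in each of the following cases.

(a) The update is explicit.

(b) The update is implicit and, for every state and every duration $d$ of positive weight in that state,

$$d\gamma\ge k\tau\quad\text{and}\quad d\bar\gamma\ge k\bar\tau,\qquad\text{where } k=1+2/n. \tag{8}$$

In particular, (8) holds if $\gamma\ge\tau$, $\bar\gamma\ge\bar\tau$ and all durations are at least 2. It holds for arbitrary durations if $\gamma\ge3\tau$ and $\bar\gamma\ge3\bar\tau$.

**Proof**

Put $u=\bar\gamma/\gamma$, $v=\bar\tau/\tau$ and $\phi(t)=t-1-\log t\ge0$. By (4), it suffices to show that $F(\theta)\ge F(\bar\theta)$.

*The explicit update.* Here $\hat f(\theta)=f(\theta,c)$ and $\hat f(\bar\theta)\le f(\bar\theta,c)$. Substituting (6) and (7) in the average of (1) gives

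$$F(\theta)-F(\bar\theta)\ \ge\ \langle f(\theta,c)-f(\bar\theta,c)\rangle=\phi(u)+n\phi(v)+\frac{(\mu-\bar\mu)^2}{\gamma}\ \ge\ 0. \tag{9}$$

This proves (a).

*The implicit update.* Put $\bar V=\bar\gamma+\bar\tau/d$, $\lambda=(m-\bar\mu)/\bar V$ and $\rho=\bar\tau\langle\lambda^2/d\rangle$. By (2), $c-\bar\mu=\bar\gamma\lambda$ and $m-c=\bar\tau\lambda/d$. Hence (7) and (6) become

$$\langle\lambda\rangle=0,\qquad \bar\gamma\langle\lambda^2\rangle=1,\qquad \langle s\rangle=(n-\rho)\bar\tau. \tag{10}$$

It follows that $\rho>0$, and that

$$\langle\lambda(m-\mu)\rangle=\langle\lambda^2\bar V\rangle=1+\rho,\qquad \langle\lambda^2V\rangle=\frac1u+\frac\rho v.$$

The Cauchy–Schwarz inequality now gives

$$\Bigl\langle\frac{(m-\mu)^2}{V}\Bigr\rangle\ \ge\ \frac{(1+\rho)^2}{1/u+\rho/v}=u+\rho v-\frac{(u-v)^2}{u+v/\rho}.$$

By (3) and (10), $F(\bar\theta)=\log\bar\gamma+n\log\bar\tau+n+1$ and $\langle s\rangle/\tau=(n-\rho)v$. Therefore

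$$F(\theta)-F(\bar\theta)\ \ge\ \phi(u)+n\phi(v)-\frac{(u-v)^2}{u+v/\rho}. \tag{11}$$

Multiplying the inequalities (8) by $\lambda^2/d$ and averaging gives $1/u\ge k\rho/v$ and $1\ge k\rho$. Thus $v/\rho\ge kL$, where $L=\max(u,v)$.

To finish, note that

$$\phi(t)\ge\frac{3(t-1)^2}{4t+2}\qquad(t>0), \tag{12}$$

since the difference of the two sides vanishes at $t=1$ and has derivative $(t-1)^3/\bigl(t(2t+1)^2\bigr)$. Let $g=(uv^n)^{1/(n+1)}$. Using (12), then $u,v,g\le L$, and then Cauchy–Schwarz,

$$\begin{aligned}
\phi(u)+n\phi(v)&=(n+1)\phi(g)+g\,\phi(u/g)+ng\,\phi(v/g)\\
&\ge\frac{3(u-g)^2}{4u+2g}+\frac{3n(g-v)^2}{4v+2g}\\
&\ge\frac{(u-g)^2}{u+L}+\frac{(g-v)^2}{2L/n}\ \ge\ \frac{(u-v)^2}{u+kL}.
\end{aligned} \tag{13}$$

So the right-hand side of (11) is non-negative, which proves (b). ∎

### 4.3 Remarks on the Proof

For the implicit update, (7) is equivalent to

$$\bar\mu=\Bigl\langle\frac{dm}{\bar\tau+d\bar\gamma}\Bigr\rangle\Big/\Bigl\langle\frac{d}{\bar\tau+d\bar\gamma}\Bigr\rangle. \tag{14}$$

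This is (5) with the lost denominator restored. Case (b) therefore concerns exactly the critical point that [1] set out to compute.

Section 8.2 of [1] also suggests centring $\bar\gamma$ on the current mean $\mu$. Case (a) remains true with that choice, since the only change in (9) is that the last term becomes $(\mu-\bar\mu)^2/\bar\gamma$.

Neither assumption (ii) nor a left-right topology has been used. For vector observations with diagonal covariances, the proof applies to each coordinate.

Inequality (12), with $t$ replaced by $1/t$, is the pointwise bound used in a standard proof of Pinsker's inequality. Inequality (13) is a refinement of the arithmetic–geometric mean inequality of the kind given by Cartwright and Field [9].

## 5 Relationship with the Original Claim

**Claim 2**

There are a strictly left-right two-state model $M$ and a non-constant sequence $y$ with the following property. For both the explicit and the implicit update, the original formulae (5) and (6) have a solution $\bar M$ with $\bar\gamma>\bar\tau>0$ in both states and

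$$\hat P(y|\bar M)<\hat P(y|M).$$

Moreover, $\gamma>\tau$ in both states of $M$, and all durations are at least 2.

**Proof**

Let

$$y=(1,1,\underbrace{0,\dots,0}_{36},1,1).$$

The model visits state 1 and then state 2. Each has duration 2 or 38, with probability $1/2$ each. The possible pairs of durations are $(2,38)$ and $(38,2)$. Both give one short segment, with $(d,m,s)=(2,1,0)$, and one long segment, with $(d,m,s)=(38,1/19,36/19)$.

Suppose the two states share the parameters $\theta$. Then both state sequences have weight $1/2$, so each state receives the short and long segments with equal weight. The transition and duration probabilities are held fixed; their non-parametric reestimates would be the same. By (3), $-2\log\hat P(y|M)$ is a constant plus

$$G(\theta)=\Bigl[40\log\tau+\frac{36}{19\tau}\Bigr]+2\log\gamma+\frac{(1-\mu)^2}{\gamma+\tau/2}+\frac{(1/19-\mu)^2}{\gamma+\tau/38}. \tag{15}$$

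The bracket attains its minimum, $B$ say, at $\tau=9/190$. Define $M$ by $\theta=(1/2,\,1/4,\,9/190)$. The last two terms of (15) are then each less than 1, so

$$G(\theta)<B+2-2\log4.$$

*The likelihood decreases.* Formula (5) gives $\bar\mu=1/10$. For any shared variances with $\bar\gamma>\bar\tau>0$,

$$G(\bar\theta)\ \ge\ B+2\log\bar\gamma+\frac{0.81}{1.5\,\bar\gamma}\ >\ B+2\log\bar\gamma+\frac1{2\bar\gamma}\ =\ B+2-2\log4+2\phi\Bigl(\frac1{4\bar\gamma}\Bigr)\ >\ G(\theta).$$

*The formulae produce such variances.* Compute targets from any mean $\nu\in[0,1]$ and any ratio $\kappa\in[0,1]$ of intra-state to extra-state variance. Both segments have sum 2, so (2) gives $c=(2+\kappa\nu)/(d+\kappa)$. The short segment has target $c_1\in[2/3,1]$ and the long segment has target $c_2\in[0,1/10]$. These differ by more than $1/2$. Hence, whatever centre is used for $\bar\gamma$, (6) gives

$$\bar\gamma>\frac1{16},\qquad 0<\bar\tau=\frac{2(1-c_1)^2+2-4c_2+38c_2^2}{40}\le\frac{2/9+2}{40}=\frac1{18}. \tag{16}$$

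Taking $\nu=1/2$ and $\kappa=18/95$ settles the explicit update.

For the implicit update take $\nu=1/10$. By (16), $\kappa\mapsto\bar\tau/\bar\gamma$ is a continuous map from $[0,1]$ into $(0,1)$, so it has a fixed point. At that point the targets equal $\hat c(\bar\theta)$, as required. ∎

## 6 Conclusions

The reestimation theorem of [1] is false as printed, for both the explicit and the implicit update. Once the new mean is taken to be the average of the targets, the explicit update is monotone whenever it yields positive variances. The implicit update is monotone under condition (8). In the absence of one-frame segments, this condition follows from assumption (i) of [1] applied to both models.

The appendices show that, under assumption (i), the implicit update can fail if either the condition on the current model or the restriction on durations is simply omitted. It is not claimed that the constant in (8) is the best possible, that the implicit equations always have a solution, or that repeated updates converge.

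## Appendix A. The condition on the current model

**Claim 3**

The implicit update (6), (7) can decrease the likelihood when $y$ is not constant, all durations are at least 2, and $\bar\gamma>\bar\tau$ in every state.

**Proof**

Use the data and durations of section 5. In the fixed point argument, take

$$\nu(\kappa)=\Bigl\langle\frac{dm}{d+\kappa}\Bigr\rangle\Big/\Bigl\langle\frac{d}{d+\kappa}\Bigr\rangle\in[0,1].$$

By (14) and (16), this yields a solution $\bar M$ of (6) and (7) with $\bar\gamma>\bar\tau$. The same $\bar M$ is a solution for every $M$ whose two states share their parameters, because the weights are always $1/2$. By (15), $\hat P(y|M)\to\infty$ as $\gamma\to0$ with $\mu$ and $\tau$ fixed. ∎

## Appendix B. Segments of one frame

**Claim 4**

If one-frame segments are allowed, the implicit update (6), (7), with transition and duration probabilities held fixed, can decrease the likelihood when $y$ is not constant and $\gamma>\tau$, $\bar\gamma>\bar\tau$ in every state.

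**Proof**

For $0<r\le1$, let $z$ be the one-frame segment $(1+r)$. Let $z'$ be a two-frame segment with mean $-1-r/2$ and scatter $3r-3r^2/2$. Under $\bar\theta=(0,1,r)$ their targets are $1$ and $-1$. With equal weights, $\bar\theta$ therefore solves (6) and (7).

At $r=1$, the values of $\hat f(\bar\theta)$ on $z$ and $z'$ are 2 and 3. For $\theta=(-0.06,\,3/2,\,2/3)$, the values of $\hat f(\theta)$ are

$$\tfrac6{13}(2.06)^2<1.96\qquad\text{and}\qquad\log\tfrac23+\tfrac94+\tfrac6{11}(1.44)^2<2.98.$$

By continuity, fix $r<1$ such that $\hat f(\theta)<\hat f(\bar\theta)$ on both segments. These inequalities, and equations (6) and (7), are preserved when observations and means are multiplied by $\varepsilon>0$ and variances by $\varepsilon^2$.

Now take three states, visited in order, with durations supported on $\{2,38\}$, $\{1,2\}$ and $\{2,39\}$. Let

$$y=(1,1,\varepsilon z,\underbrace{0,\dots,0}_{35},\varepsilon z',1,1).$$

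The only possible durations are $(2,1,39)$ and $(38,2,2)$. The middle state receives $\varepsilon z$ in the first case and $\varepsilon z'$ in the second. Give it the rescaled $\theta$ in $M$ and the rescaled $\bar\theta$ in $\bar M$.

For each outer state, consider the map $\kappa\mapsto\bar\tau/\bar\gamma$ of Appendix A, with equal weights. At $\varepsilon=0$ it sends $[0,1]$ into $(0,1)$, since the bounds in (16) also hold for a long segment of 39 frames. By continuity and compactness, the same is true for small $\varepsilon>0$. Each outer state then has a solution of (6) and (7) with $\bar\gamma>\bar\tau$. Use that solution in both $M$ and $\bar M$.

Finally, choose the duration probabilities of the first state so that the two state sequences have equal weight under $M$. Then $\bar M$ solves (6) and (7), and $\hat P(y,x|\bar M)<\hat P(y,x|M)$ for both sequences $x$. ∎
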